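# Private Selection on a Database That Grows in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst watching a growing database may want to know, after every insertion, which of $k$ fixed predicates holds for the most rows, and for how many. On a static database, differential privacy costs only logarithmic error for this task. Over $T$ insertions in worst-case order, it is known to cost error polynomial in $T$ once $k$ is polynomially large. Kim conjectured that a mechanism with memory should do better when the queries and the composition of the data are stable.

We show that the polynomial cost disappears when the rows arrive in uniformly random order, and in particular when they are i.i.d. from an arbitrary unknown distribution. For $\varepsilon\le1$, we give an $\varepsilon$-differentially private mechanism whose additive error is $O(\log^{12}(kT/\beta)/\varepsilon)$ at all times, with probability $1-\beta$. Privacy holds for every order. The mechanism remembers its past selections. We prove that, after a small random perturbation, only polylogarithmically many predicates come close to the lead.

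Both the Boolean values and the random order are needed. Take $\varepsilon=1$ and $k=T$. If predicates are replaced by $[0,1]$-valued queries, the optimal error in random order is $\tilde\Theta(T^{1/6})$ under $(1,T^{-2})$-privacy and $\tilde\Theta(T^{1/4})$ under pure privacy. If Boolean rows arrive in two separately shuffled phases, the error is again polynomial in $T$.

## 1 Introduction

### 1.1 Differential Privacy for a Growing Database

Consider a service that receives labeled examples one at a time and must always display the classifier, from a fixed finite list, that fits its data best. Each classifier defines a predicate, which says whether it labels a given example correctly. The service wants the predicate with the largest count. Differential privacy [DMNS06] requires that the whole history of displayed answers reveal little about any one example [DNPR10, CSS11].

We identify a row with the vector $x\in\{0,1\}^k$ of its values under the $k$ predicates, and call the coordinates *columns*. After $t$ rows, the counts are $S_t=x_1+\dots+x_t$. In each round $t\le T$, a mechanism outputs a column $j_t$ and a number $a_t$.

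**Definition 1.1** (Utility, informally). The mechanism has error at most $E$ if, in every round, both $S_t(j_t)$ and $a_t$ are within $E$ of $\max_jS_t(j)$.

**Definition 1.2** (Privacy, informally). The mechanism is private if replacing one row barely changes the distribution of its entire output sequence.

### 1.2 Sequential Composition and the Price of Continual Observation

For a single round, the exponential mechanism [MT07] and Laplace noise give error $O(\log k/\varepsilon)$. One can rerun them periodically and divide the privacy budget among the runs. Kim [Kim17] and Cummings, Krehbiel, Lai and Tantipongpipat [CKLT18] study schedules of this kind for growing databases. For our task and constant $\varepsilon$, periodic reruns give error $\tilde O(T^{1/3})$ under approximate privacy and $\tilde O(T^{1/2})$ under pure privacy.

When the goal is to report all the counts, binary trees reduce the overhead of growth to polylogarithmic factors [DNPR10, CSS11, QY25]. Selection is different. Jain, Raskhodnikova, Sivakumar and Smith [JRSS23] call the two halves of our task SumSelect and MaxSum. They prove that the exponents $1/3$ and $1/2$ are optimal for both, already for Boolean rows and $k\le T$. Li, Wang and Ye [LWY26] study continual release when a relative error is also allowed. Our error is purely additive.

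### 1.3 The Memory Mechanism

The median mechanism of Roth and Roughgarden [RR10] divides queries into easy and hard ones, and pays mainly for the hard ones. Kim's memory mechanism [Kim17] carries its state from one phase of growth to the next. Its proved guarantee is no better than that of sequential composition. Kim conjectured, informally, that memory would help if few new queries were asked and the composition of the data changed little.

We study this conjecture for selection, where growth has a polynomial cost in the worst case. We fix the predicates and model stable composition by random arrival order. Our mechanism differs from Kim's, and we make no claim about that algorithm.

Random order does not make the task trivial. Even for two independent fair columns, each typically falls $\Theta(\sqrt T)$ behind at some time. Learning the underlying distribution is therefore not enough. The mechanism has to follow the fluctuations of the actual database.

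### 1.4 Our Results

We prove three results.

1. **Random order removes the polynomial price.** For Boolean rows in random order and $\varepsilon\le1$, our *shortlist mechanism* is $\varepsilon$-differentially private and has error $O(\log^{12}(kT/\beta)/\varepsilon)$ with probability $1-\beta$ (Theorem 3.1). A similar bound holds for unbounded i.i.d. streams (Corollary 3.2).

2. **Real values have a different optimal rate.** For rows in $[0,1]^k$ in random order, the optimal exponents are half of the worst-case ones, in the parameter regime of the table below (Theorems 4.1 and 5.3).

3. **One change of composition restores a polynomial price.** This holds even for Boolean rows arriving in two phases, each in random order (Theorem 5.2).

The table takes $\varepsilon=1$, $k=T$ and failure probability $1/10$.

| Rows and order | $\delta=T^{-2}$ | $\delta=0$ |
|---|---|---|
| Boolean, worst-case order [JRSS23] | $\tilde\Theta(T^{1/3})$ | $\tilde\Theta(T^{1/2})$ |
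| Boolean, random order or i.i.d. | $\mathrm{polylog}\,T$ | $\mathrm{polylog}\,T$ |
| $[0,1]$-valued, random order or i.i.d. | $\tilde\Theta(T^{1/6})$ | $\tilde\Theta(T^{1/4})$ |
| Boolean, two shuffled phases | $\tilde\Omega(T^{1/6})$ | $\tilde\Omega(T^{1/3})$ |

The first result rests on one property of Boolean rows: the differences $x(i)-x(j)$ and $x(i')-x(j)$ never have opposite signs. The comparisons of column $j$ with its rivals are therefore nonnegatively correlated. We show that this prevents the region in which $j$ leads from being thin. The lead may change hands polynomially often, but it circulates among few columns. A mechanism that remembers those columns pays for each only once.

Several ingredients come from earlier work. Threshold tests were combined with private reselection in [AFKT23], and with continual counters in [HSS25]. Random offsets appear in the isolation lemma [MVV87] and in following the perturbed leader [KV05]. Our Gaussian argument starts from a nearest-point decomposition, as does Nazarov's bound on Gaussian perimeter [Naz03]. Our passage to Gaussians adapts soft-maximum interpolation [CCK13, DZ20]. Those results control additive errors in probabilities, whereas we need multiplicative control. The lower bounds use the sequential embedding of [JRSS23], fingerprinting [BUV14, DSSUV15] and packing [HT10].

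Section 2 fixes notation. Section 3 presents the shortlist mechanism and proves the main theorem. Section 4 treats real-valued rows, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Preliminaries

We use $(\varepsilon,\delta)$ for privacy and $\beta$ for failure probability. Throughout, $k\ge3$, $T\ge2$, $0<\varepsilon\le1$, $0<\beta\le1/2$, and
$$\ell=\ln k,\qquad \Lambda=\ln(kT/\beta).$$
The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\Lambda$ and, when $\delta>0$, of $\log(1/\delta)$. Inequalities between vectors are coordinatewise.

A stream is a sequence of $T$ rows in $[0,1]^k$, chosen before the mechanism runs. The output $(j_t,a_t)$ may depend only on the first $t$ rows. Two streams are *neighbors* if they differ in one row.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if, for all neighboring streams $x,x'$ and every set $O$ of output sequences,
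$$\Pr[\mathcal M(x)\in O]\le e^\varepsilon\Pr[\mathcal M(x')\in O]+\delta.$$
When $\delta=0$ we call it $\varepsilon$-differentially private, or pure.

**Definition 2.2.** The *error* of a run is
$$\max_{t\le T}\ \max\Big\{\max_jS_t(j)-S_t(j_t),\ \big|a_t-\max_jS_t(j)\big|\Big\}.$$
A mechanism is $(E,\beta)$-*useful in random order* for a set of allowed rows if, for every multiset of $T$ such rows presented in uniformly random order, its error is at most $E$ with probability at least $1-\beta$.

Conditioning on the multiset shows that such a guarantee also holds for every i.i.d. stream of allowed rows.

**Lemma 2.3** (Standard tools). For $\varepsilon_0\le1$ there are $\varepsilon_0$-differentially private algorithms with the following guarantees, each holding with probability $1-\beta'$.

1. *Threshold test* [DR14, §3.6]. It reads up to $T$ queries of sensitivity 2 and stops when it first fires. For a tolerance $\eta=O(\log(T/\beta')/\varepsilon_0)$, a query on which it fires is at least the threshold minus $\eta$. Every other query it reads is at most the threshold plus $\eta$.
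2. *Exponential mechanism* [MT07]. Among $k$ scores of sensitivity 1, it selects one within $O(\log(k/\beta')/\varepsilon_0)$ of the largest.
3. *Counter* [DNPR10, CSS11]. It reports online all prefix sums of a sequence in $[0,1]^T$, each with error $O(\log^3(T/\beta')/\varepsilon_0)$.

**Lemma 2.4** (Composition [DMNS06, DRV10]). An adaptive composition of $n$ algorithms, each $\varepsilon_0$-differentially private, is $n\varepsilon_0$-differentially private. For $0<\delta\le1/2$, it is also $(\varepsilon,\delta)$-differentially private if $\varepsilon_0\le\varepsilon/(C\sqrt{n\ln(1/\delta)})$.

We also use two classical facts. If $Z$ is a Gaussian vector, then $b\mapsto\Pr[Z\le b]$ is log-concave [Pré73]. The Chernoff and Hoeffding bounds remain valid for sampling without replacement [Hoe63].

## 3 The Shortlist Mechanism

### 3.1 Mechanism

The mechanism adds a random offset $\gamma_j$ to each column and keeps a list $L$ of columns it has selected. Column $j$ *trails* in round $t$ by
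$$\max_i\big(S_t(i)+\gamma_i\big)-\big(S_t(j)+\gamma_j\big).$$
A round is easy if some listed column trails by little. Otherwise it is hard, and a new column joins the list. Each listed column has its own private counter, so returning to an earlier leader costs no further privacy.

If the list is full at a hard round, the mechanism begins a new *epoch* with an empty list and fresh offsets.

**Algorithm 1.** The shortlist mechanism with subroutine budget $\varepsilon_0$, list capacity $m$, hard-round budget $M$ and offset scale $\sigma$.

- **Upon initialization:** Let $L$ be empty, $h=0$, and $\eta=C_1\Lambda/\varepsilon_0$ for a large constant $C_1$.
- **Upon receipt of row $t$:**
  1. Round 1 is hard. If $t>1$ and $h<M$, give the current threshold test, with threshold $3\eta$, the query
  $$\max_i\big(S_t(i)+\gamma_i\big)-\max_{j\in L}\big(S_t(j)+\gamma_j\big).$$
  The round is hard if the test fires. All other rounds are easy.
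  2. If the round is hard:
     - If $t=1$ or $L$ has $m$ entries, begin an epoch: empty $L$ and draw $\gamma\sim N(0,\sigma^2I_k)$.
     - Select a column by the exponential mechanism with scores $S_t+\gamma$, and append it to $L$.
     - Start a counter for that column, first replaying rows $1,\dots,t$.
     - Increment $h$ and start a new threshold test.
  3. Output the entry of $L$ with the largest counter value, together with that value.

For Boolean rows we choose the parameters as follows. With $c_0$ from Lemma 3.4 and a small constant $c_1$, let
$$w=\tfrac13c_0\Lambda^{-5/2},\qquad \rho=c_1w^2/\Lambda .$$
Define a grid $Q\subset[0,1)$ by starting at $0$ and repeating
$$q\mapsto q+\max\{1/T,\ \rho q(1-q)\}$$
until the value reaches 1. After the first step, $q$ grows by a factor of at least $1+\rho/2$ until it passes $1/2$. From then on, $1-q$ shrinks by a factor of $1-\rho/2$ or smaller until it is at most $1/T$. Hence $|Q|=O(\log T/\rho)=O(\Lambda^7)$. With a large constant $C_2$, chosen last, set
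$$m=40|Q|,\quad J=\lceil\log_2(4/\beta)\rceil,\quad M=mJ,\quad \varepsilon_0=\frac{\varepsilon}{3M},\quad \sigma=\frac{C_2\Lambda^{23/2}}{\varepsilon}.\tag{3.1}$$
Then $M=O(\Lambda^8)$ and $\eta=O(\Lambda^9/\varepsilon)$.

**Theorem 3.1.** With parameters (3.1), the shortlist mechanism is $\varepsilon$-differentially private. For rows in $\{0,1\}^k$, it is $(E,\beta)$-useful in random order with
$$E=O\big(\log^{12}(kT/\beta)/\varepsilon\big).$$

The mechanism uses a number of arithmetic operations and noise samples polynomial in $k$, $T$ and $\log(1/\beta)$.

**Corollary 3.2.** There is an $\varepsilon$-differentially private mechanism for infinite streams with the following guarantee. If the rows are i.i.d. from any distribution on $\{0,1\}^k$, then with probability $1-\beta$ its error in every round $t$ is $O(\log^{14}(kt/\beta)/\varepsilon)$.

*Proof.* For each $i\ge1$, apply Theorem 3.1 to the first $2^i$ rows, with privacy $\varepsilon/(2i^2)$ and failure probability $\beta/(2i^2)$. In round $t$, use the first run whose horizon is at least $t$. Composition and a union bound finish the proof. □

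In the example of Section 1.1, with i.i.d. examples and a finite class $\mathcal H$, the displayed classifier thus has excess empirical error $\mathrm{polylog}(|\mathcal H|t/\beta)/(\varepsilon t)$ at every time $t$.

### 3.2 Utility Analysis

Lemma 3.3 reduces utility to showing that the hard-round budget is not exhausted. Lemma 3.4 is the geometric step. Lemma 3.5 uses it to show that few columns contend for the lead at a fixed time. Lemma 3.6 extends this to the whole stream.

**Lemma 3.3.** For any parameters with $\varepsilon_0\le1$ and any stream in $[0,1]^k$, there is an event $\mathcal A$ of probability at least $1-\beta/4$ on which the following hold.

1. Every selected column trails by at most $\eta$ when it is selected.
2. When a threshold test fires, every entry of $L$ trails by at least $2\eta$.
3. At the end of any round that began with $h<M$, some entry of $L$ trails by at most $4\eta$. The error in that round is at most $2\|\gamma\|_\infty+O(\Lambda^3/\varepsilon_0)$.

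*Proof.* Each tool is used at most $T$ times. Apply Lemma 2.3 with $\beta'=\beta/(12T)$. This gives the first two claims and the bound $4\eta$. Removing the offsets costs at most $2\|\gamma\|_\infty$. Using the counters in place of the true counts costs at most twice their error. □

By the first two claims, on $\mathcal A$ the columns selected within one epoch are distinct.

**Lemma 3.4.** There is a constant $c_0\in(0,1)$ with the following property. Let $Z\sim N(0,R)$ have dimension at most $k$, where $R$ is positive definite with unit diagonal and nonnegative entries. Write $\Phi(b)=\Pr[Z\le b]$. If $\Phi(b)\ge1/k$ and $0\le\omega\le c_0\ell^{-5/2}$, then
$$\Phi(b-\omega\mathbf 1)\ge\Phi(b)/e .$$

*Proof.* Put $\nu=1/(30\sqrt\ell)$. We first prove the weaker bound
$$\Phi(b-\nu\mathbf 1)\ge e^{-C\ell^2}.\tag{3.2}$$

Let $b'_i=\min\{b_i,3\sqrt\ell\}$ and $a=b'-\nu\mathbf 1$. Some coordinate of $Z$ exceeds $3\sqrt\ell$ with probability at most $k^{-7/2}$. Hence $\Phi(b')\ge3/(4k)$.

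Project a point $z$ onto $\{y:y\le a\}$ in the norm $(z^\top R^{-1}z)^{1/2}$. The optimality conditions give a unique representation
$$z=y+R\alpha,\qquad y\le a,\quad \alpha\ge0,\quad \alpha_i(a_i-y_i)=0\ \text{ for all }i.$$
Let $I(z)=\{i:\alpha_i>0\}$.

Fix a set $I$. The map $(\alpha_I,y_{I^c})\mapsto z$ is an affine bijection from $(0,\infty)^I\times\prod_{i\notin I}(-\infty,a_i]$ onto the region $\{I(z)=I\}$. On this region,
$$z^\top R^{-1}z=y^\top R^{-1}y+2\langle a_I,\alpha_I\rangle+\alpha_I^\top R_{II}\alpha_I .$$
So, given $I(Z)=I$, the vector $\alpha_I$ has density on $(0,\infty)^I$ proportional to
$$\varphi(\alpha)=\exp\big(-\langle a_I,\alpha\rangle-\tfrac12\alpha^\top R_{II}\alpha\big).$$

If also $Z\le b'$, then $\alpha_I$ lies in $P=\{\alpha\in(0,\infty)^I:R_{II}\alpha\le\nu\mathbf 1\}$. Since $R$ has nonnegative entries and unit diagonal, every $\alpha\in P$ satisfies $\alpha\le\nu\mathbf 1$. On $P$ we therefore have
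$$\frac{\varphi(2\alpha)}{\varphi(\alpha)}=\exp\big(-\langle a_I,\alpha\rangle-\tfrac32\alpha^\top R_{II}\alpha\big)\ge\exp\big(-|I|(3\sqrt\ell\,\nu+\tfrac32\nu^2)\big)\ge e^{-0.11|I|}.$$
It follows that $\int_{2P}\varphi\ge(2e^{-0.11})^{|I|}\int_P\varphi$, and so
$$\Pr[Z\le b'\mid I(Z)=I]\le e^{-|I|/2}.$$

Sets with $|I|>6\ell$ thus contribute at most $k^{-3}\le1/(4k)$ to $\Phi(b')$. There are at most $(k+1)^{6\ell}$ other sets. For one of them, the region $A=\{z\le b':I(z)=I\}$ has probability at least $e^{-C\ell^2}$.

Let $v=\nu R\mathbf 1_I$. For $z\in A$, nonnegativity of $R$ gives
$$z-v=y+R(\alpha-\nu\mathbf 1_I)\le y\le a .$$
Moreover $v^\top R^{-1}v\le\nu^2|I|^2\le\ell$. The likelihood ratio of $Z-v$ to $Z$ has second moment $\exp(v^\top R^{-1}v)$, so Cauchy–Schwarz gives
$$\Phi(a)\ge\Pr[Z\in A-v]\ge e^{-\ell}\Pr[Z\in A]^2 .$$
As $a\le b-\nu\mathbf 1$, this proves (3.2).

Finally, for $\omega\le\nu$, log-concavity gives
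$$\Phi(b-\omega\mathbf 1)\ge\Phi(b)^{1-\omega/\nu}\,\Phi(b-\nu\mathbf 1)^{\omega/\nu}\ge\Phi(b)\exp(-C\ell^{5/2}\omega).$$
A small enough $c_0$ completes the proof. □

The next lemma measures the gap between two columns in units of that gap's own standard deviation. This is what allows one time scale to serve all pairs of columns, however similar or different they are.

**Lemma 3.5** (Few contenders). Let $x_1,\dots,x_n\in\{0,1\}^k$, $a\in\mathbb R^k$ and $q\in[0,1]$. Let
$$Y=a+\gamma+\sum_rB_rx_r,$$
where $\gamma\sim N(0,\sigma^2I_k)$ and the $B_r\sim\mathrm{Bernoulli}(q)$ are all independent. For $i\ne j$, put
$$s_{ij}^2=\operatorname{Var}(Y_i-Y_j)=2\sigma^2+q(1-q)\,|\{r:x_r(i)\ne x_r(j)\}|.$$
Call $j$ a *$w$-contender* if $Y_i-Y_j\le ws_{ij}$ for all $i\ne j$.

If $0<w\le\frac13c_0\ell^{-5/2}$ and $\sigma\ge C_0(\ell/w)^3$ for a large constant $C_0$, then the expected number of $w$-contenders is at most 20.

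*Proof.* Let $\tilde Y$ be obtained by replacing each $B_r$ with an independent Gaussian of the same mean and variance.

*The Gaussian case.* Fix $j$. The variables $(\tilde Y_i-\tilde Y_j)/s_{ij}$, for $i\ne j$, have unit variance. Their covariance matrix is positive definite because of $\gamma$. For distinct $i,i'\ne j$, their covariance is a positive multiple of
$$\sigma^2+q(1-q)\sum_r\big(x_r(i)-x_r(j)\big)\big(x_r(i')-x_r(j)\big).$$
Every summand is nonnegative because the rows are Boolean. After centering, Lemma 3.4 gives
$$\Pr[j\text{ is a }3w\text{-contender for }\tilde Y]\le\frac1k+e\Pr[j\text{ maximizes }\tilde Y].$$
The maximizer is almost surely unique. So $\tilde Y$ has at most $1+e$ such contenders in expectation.

*Comparison.* Fix $j$ again, let $\lambda=\ell/w$, and define
$$g_i(y)=\exp\Big(\lambda\Big(\frac{y_i-y_j}{s_{ij}}-2w\Big)\Big),\qquad g=1+\sum_{i\ne j}g_i,\qquad f=\frac1g,\qquad \pi_i=\frac{g_i}{g}.$$
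If $j$ is a $w$-contender for $y$, then $f(y)\ge1/2$. If it is not a $3w$-contender, then $f(y)\le1/k$. We claim that
$$\mathbb Ef(Y)\le2\,\mathbb Ef(\tilde Y).\tag{3.3}$$
Given the claim,
$$\Pr[j\text{ is a }w\text{-contender for }Y]\le4\Pr[j\text{ is a }3w\text{-contender for }\tilde Y]+4/k.$$
Summing over $j$ gives at most $4(1+e)+4<20$.

To prove (3.3), put $v_{ri}=\lambda(x_r(i)-x_r(j))/s_{ij}$. Then
$$|v_{ri}|\le\frac\lambda\sigma\le\frac13,\qquad q(1-q)\sum_r|v_{ri}|^3\le\frac{\lambda^3}{\sigma}.\tag{3.4}$$
Let $\Psi_r=f\sum_i\pi_i|v_{ri}|^3$, and let primes denote derivatives in direction $x_r$. We have
$$f'''=-\frac{g'''}{g^2}+\frac{6g'g''}{g^3}-\frac{6(g')^3}{g^4}.$$
Since $\sum_i\pi_i\le1$, Hölder's inequality gives $|f'''|\le13\Psi_r$. Moving by $\theta x_r$ changes $g$ and each $g_i$ by a factor of at most $e^{|\theta|/3}$. Hence
$$e^{-|\theta|}\Psi_r(y)\le\Psi_r(y+\theta x_r)\le e^{|\theta|}\Psi_r(y).\tag{3.5}$$

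Form $Y^{(p)}$ by making each coefficient Gaussian with probability $p$ and Bernoulli otherwise, independently. Let $G(p)=\mathbb Ef(Y^{(p)})$. Let $Y_{-r}$ be $Y^{(p)}$ with its $r$th coefficient set to $q$. Then
$$G'(p)=\sum_r\mathbb E\big[f(Y_{-r}+\zeta x_r)-f(Y_{-r}+\xi x_r)\big],$$
where $\zeta$ and $\xi$ are the centered Gaussian and Bernoulli variables, independent of $Y_{-r}$.

Their first two moments agree. Both $\mathbb E|\zeta|^3e^{|\zeta|}$ and $\mathbb E|\xi|^3e^{|\xi|}$ are at most $Cq(1-q)$. By Taylor's theorem and (3.5), the $r$th term has absolute value at most $Cq(1-q)\,\mathbb E\Psi_r(Y_{-r})$.

The centered $r$th coefficient of $Y^{(p)}$ is independent of $Y_{-r}$ and has mean absolute value at most $1/2$. So (3.5) and Jensen's inequality give $\mathbb E\Psi_r(Y_{-r})\le e^{1/2}\,\mathbb E\Psi_r(Y^{(p)})$. Summing over $r$ and using (3.4),
$$|G'(p)|\le\frac{C\lambda^3}{\sigma}\,G(p).$$
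For large $C_0$ this implies $G(0)\le2G(1)$, which is (3.3). □

**Lemma 3.6.** With parameters (3.1) and Boolean rows in random order, the probability that $\mathcal A$ holds and $h$ reaches $M$ is at most $\beta/2$.

*Proof.* Generate the order by giving the rows independent uniform timestamps in $[0,1]$. Let $S[v]$ be the sum of the rows with timestamp at most $v$.

*A regularity event.* Let $A_{ij}$ be the set of rows with $x(i)=1$ and $x(j)=0$. Let $\mathcal G$ be the event that both of the following hold.

- For all $i,j$ and every interval of length $z$ in $[0,1]$, the number of rows of $A_{ij}$ stamped in the interval is within $C(\sqrt{z|A_{ij}|\Lambda}+\Lambda)$ of $z|A_{ij}|$.
- Each of the at most $J$ offset vectors satisfies $\|\gamma\|_\infty\le C\sigma\sqrt\Lambda$.

For intervals whose endpoints are multiples of $1/T$, the first condition follows from Bernstein's inequality and a union bound. Rounding the endpoints inward and outward extends it to all intervals. Together with Gaussian tail bounds, this gives $\Pr[\mathcal G^c]\le\beta/8$.

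*Contenders in one epoch.* Suppose epoch $n$ begins at timestamp $u_0$. Condition on the history just before its offsets are drawn: the rows that have arrived, their timestamps, and the coins used so far. Whether an epoch begins in a given round depends only on this information. So the remaining timestamps are independent and uniform in $(u_0,1)$, and $\gamma$ is independent of them.

For $q\in Q$, consider the *grid time* $u=u_0+q(1-u_0)$. Each remaining row has arrived by time $u$ independently with probability $q$. Lemma 3.5 therefore applies to $S[u]+\gamma$, with $a=S[u_0]$. Its hypothesis on $\sigma$ holds because $(\ell/w)^3=O(\Lambda^{21/2})$.

Let $N_n$ be the total number of $w$-contenders over all grid times. By Markov's inequality,
$$\Pr[N_n\ge m\mid\text{history}]\le20|Q|/m=1/2.\tag{3.6}$$

*Every near-leader is a contender.* Assume $\mathcal G$. Suppose column $j$ trails by at most $\eta$ at a time $v$ in this epoch. Let $u\le v$ be the last grid time, with grid point $q$. We show that $j$ is a $w$-contender at $u$.

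Fix $i\ne j$. Write $\Gamma=\gamma_i-\gamma_j$ and $H=|A_{ij}|+|A_{ji}|$. Define $D$ and $W$ by
$$D(z)=S[z](i)-S[z](j)=z\big(|A_{ij}|-|A_{ji}|\big)+W(z).$$
Then $D(v)+\Gamma\le\eta$ and $W(0)=0$. On $\mathcal G$,
$$|W(z)-W(z')|\le C\big(\sqrt{|z-z'|H\Lambda}+\Lambda\big).\tag{3.7}$$

If $v-u\le1/T$, this gives $D(u)+\Gamma\le\eta+C\Lambda$.

Otherwise $v-u\le\rho q(1-q)(1-u_0)\le\rho v$. We use the identity
$$D(u)+\Gamma=\frac uv\big(D(v)+\Gamma\big)+\Big(1-\frac uv\Big)\big(\Gamma+W(v)\big)-\big(W(v)-W(u)\big),$$
in which the linear drift leaves no error term. By (3.7) and the bound on the offsets,
$$D(u)+\Gamma\le\eta+C\rho\sigma\sqrt\Lambda+C\sqrt{(v-u)H\Lambda}+C\Lambda .$$
Let $H'$ count the rows stamped after $u_0$ on which $i$ and $j$ differ. On $\mathcal G$ we have $(1-u_0)H\le2H'+C\Lambda$. Since $s_{ij}^2=2\sigma^2+q(1-q)H'$, it follows that $(v-u)H\le2\rho s_{ij}^2+C\Lambda$.

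In both cases, therefore,
$$D(u)+\Gamma\le\eta+C\Lambda+C\sqrt{\rho\Lambda}\,s_{ij}.$$
For small $c_1$, the last term is at most $ws_{ij}/2$. For large $C_2$, we have $\eta+C\Lambda\le w\sigma/2\le ws_{ij}/2$. So $j$ is a $w$-contender at $u$.

*Counting epochs.* Let $\mathcal B_n$ be the event that epoch $n$ occurs and selects $m$ distinct columns, each trailing by at most $\eta$ when selected. We have shown that $\mathcal B_n\cap\mathcal G$ implies $N_n\ge m$.

The events $\mathcal B_1,\dots,\mathcal B_{n-1}$ are determined when epoch $n$ begins. Writing $p_n=\Pr[\mathcal B_1\cap\dots\cap\mathcal B_n]$, inequality (3.6) gives
$$p_n\le\tfrac12p_{n-1}+\Pr[\mathcal G^c].$$
Hence $p_J\le2^{-J}+\beta/4\le\beta/2$. If $\mathcal A$ holds and $h$ reaches $M=mJ$, then all of $\mathcal B_1,\dots,\mathcal B_J$ hold. □

With probability at least $1-\beta$, the events $\mathcal A$ and $\mathcal G$ hold and $h$ stays below $M$. Lemma 3.3 then bounds the error by
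$$O\big(\sigma\sqrt\Lambda+\Lambda^3/\varepsilon_0\big)=O(\Lambda^{12}/\varepsilon).$$
This proves the utility claim of Theorem 3.1.

### 3.3 Privacy Analysis

The privacy argument uses neither random order nor Boolean values.

**Lemma 3.7.** For any parameters and any fixed offset vectors, the output of Algorithm 1 is a postprocessing of an adaptive composition of at most $3M$ algorithms, each $\varepsilon_0$-differentially private.

*Proof.* The tests and selections never read the counters. The output distribution is therefore unchanged if we first run all tests and selections over the whole stream, and only then run the counters.

There are at most $M$ tests and $M$ selections. The queries of each test are determined by earlier outputs. Each is a difference of two maxima and has sensitivity at most 2. The selection scores have sensitivity at most 1. At most $M$ counters follow, each on a column that has already been selected. The published answers are functions of these outputs. □

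The offset vectors can be drawn in advance, independently of the data. Lemma 2.4 with $\varepsilon_0=\varepsilon/(3M)$ now completes the proof of Theorem 3.1.

## 4 The Shortlist Mechanism for Real-Valued Rows

### 4.1 Mechanism

For rows in $[0,1]^k$, the correlations in Lemma 3.5 can be negative. We instead bound how often the mechanism must change its selection. Run Algorithm 1 with $\sigma=0$ and $m=1$, so that it keeps only its latest selection. With $C_3$ a large constant, take

- for pure privacy, $M=\lceil C_3(\Lambda+(\varepsilon^2T)^{1/4})\rceil$ and $\varepsilon_0=\varepsilon/(3M)$;
- for $0<\delta\le1/2$, $M=\lceil C_3(\Lambda+(\varepsilon^2T)^{1/3})\rceil$ and $\varepsilon_0=\varepsilon/(C\sqrt{3M\ln(1/\delta)})$, with $C$ as in Lemma 2.4.

**Theorem 4.1.** These mechanisms are $\varepsilon$- and $(\varepsilon,\delta)$-differentially private, respectively. For rows in $[0,1]^k$, they are $(E,\beta)$-useful in random order with, respectively,
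$$E=\tilde O\big(T^{1/4}\varepsilon^{-1/2}+\varepsilon^{-1}\big)\qquad\text{and}\qquad E=\tilde O\big(T^{1/6}\varepsilon^{-2/3}+\varepsilon^{-1}\big).$$

### 4.2 Utility and Privacy Analysis

Privacy follows from Lemmas 3.7 and 2.4. In both cases $O(\Lambda^3/\varepsilon_0)$ is within the claimed error. By Lemma 3.3, it remains to show that $h$ stays below $M$.

Let $\mu=S_T/T$ and $\mu^*=\max_j\mu(j)$. Except with probability $\beta/2$, two bounds hold. First, by Hoeffding's inequality, for all $t$ and $j$,
$$|S_t(j)-t\mu(j)|\le C\sqrt{\min\{t,T-t\}\,\Lambda}.\tag{4.1}$$
Second, by Azuma's inequality, every partial sum $\sum_{s<t}x_{s+1}(j_s)$ is within $C\sqrt{T\Lambda}$ of the sum of the conditional means of its terms. Assume these bounds and $\mathcal A$, and consider a round $t$ that begins with $h<M$.

For $s\le t$, column $j_s$ trails by at most $4\eta$. So (4.1) gives
$$\mu(j_s)\ge\mu^*-\frac{4\eta}{s}-C\sqrt{\Lambda/s}.$$
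Given the first $s$ rounds, the mean of $x_{s+1}(j_s)$ is the average of column $j_s$ over the remaining rows. By (4.1), this is at least $\mu(j_s)-C\sqrt{\Lambda/(T-s)}$. Summing,
$$\sum_{s<t}x_{s+1}(j_s)\ge t\mu^*-C\big(\eta\Lambda+\sqrt{T\Lambda}\big).$$

Each hard round after the first replaces a column trailing by at least $2\eta$ with one trailing by at most $\eta$. So, with $h$ taken at the end of round $t$,
$$(h-1)\eta+\sum_{s<t}x_{s+1}(j_s)\le S_t(j_t)\le t\mu^*+C\sqrt{T\Lambda}.$$
It follows that $h\le C(\Lambda+\varepsilon_0\sqrt T)$. For large $C_3$, this is less than $M$ under either choice of parameters. This proves Theorem 4.1. □

## 5 Lower Bounds

Both constructions hide a small database inside the stream. The rest of the stream acts as a clock, bringing different columns to the lead at different times. An accurate mechanism then reveals many statistics of the hidden database.

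In this section $\varepsilon=1$, $T$ is sufficiently large, and $k\ge T^{1/3}$. Any columns not used by a construction are filled with copies of used ones. Both theorems hold even if the mechanism must output only $j_t$, or only $a_t$.

### 5.1 The Hidden Database

We use the following form of the standard fingerprinting and packing bounds.

**Lemma 5.1.** Let $n\ge3$. Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw independent rows $u_1,\dots,u_n\in\{\pm1\}^d$, each with independent coordinates and mean $\theta$. Let $U=\sum_ru_r$, and let $F\in\{\pm1\}^d$ be the output of a $(1,\delta)$-differentially private algorithm on these rows. Suppose that either

- $n\le\sqrt d/100$ and $\delta\le1/(100n)$, or
- $n\le d/100$ and $\delta=0$.

Then $\Pr[F_cU_c\ge-n/20\text{ for all }c]<7/8$.

*Proof.* Consider the first case, and suppose the probability is at least $7/8$. On the stated event, $F_cU_c\ge|U_c|-n/10$. In all cases $F_cU_c\ge|U_c|-2n$. Since $\mathbb E|U_c|\ge n/2$, we obtain $\mathbb E\langle F,U\rangle\ge0.15\,dn$.

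Under the uniform prior, the posterior mean of $\theta$ is $U/(n+2)$. Hence
$$\sum_r\mathbb E\langle F,u_r-\theta\rangle=\frac{2}{n+2}\,\mathbb E\langle F,U\rangle\ge0.18\,d .$$
Let $F'$ be the output when $u_r$ is replaced by a fresh row. Given $\theta$, it is independent of $u_r$, so $\mathbb E|\langle F',u_r-\theta\rangle|\le\sqrt d$. Integrating the privacy inequality over tail events gives
$$\mathbb E\langle F,u_r-\theta\rangle\le e\sqrt d+2d\delta .$$
The sum over $r$ is then less than $0.05\,d$, a contradiction.

In the second case, the $U_c$ are independent and uniform on $\{-n,-n+2,\dots,n\}$. A fixed $F$ therefore succeeds with probability at most $(2/3)^d$. Comparing with the output on a fixed database, privacy bounds the success probability by $e^n(2/3)^d<7/8$. □

### 5.2 Boolean Rows in Two Phases

A *two-phase stream* consists of two arbitrary multisets of $T/2$ rows, where $T$ is even. They are presented one after the other, each in uniformly random order.

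**Theorem 5.2.** Let $k\ge T^{1/3}$ and $\delta\le1/T$. Suppose a $(1,\delta)$-differentially private mechanism has error at most $E$, with probability at least $9/10$, on every two-phase stream over $\{0,1\}^k$. Then $E=\Omega((T/\log T)^{1/6})$. If $\delta=0$, then $E=\Omega((T/\log T)^{1/3})$.

*Proof.* For a small constant $c_2$, let
$$N=\lfloor c_2(T/\ln T)^{1/3}\rfloor,\qquad g=\lfloor T/(4N^2)\rfloor,\qquad d=N+1.$$
Let $n=\lfloor\sqrt d/100\rfloor$, or $n=\lfloor d/100\rfloor$ in the pure case. We show that $E>n/100$. Suppose otherwise.

Columns are pairs $(c,b)$ of a *cell* $c\in\{0,\dots,N\}$ and a sign $b$. For $1\le r\le N$, let $e_r$ be the row whose entry in column $(c,b)$ is $\mathbf 1[c\ge r]$.

- Phase 1 contains the $n$ hidden rows of Lemma 5.1, with $u$ encoded by the entries $(1+bu_c)/2$. It also contains $gr$ copies of $\mathbf 1-e_r$ for each $r$.
- Phase 2 contains $g(N+1)$ copies of each $e_r$.

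Each phase has at most $T/2$ rows, and we pad it with zero rows.

Call the contribution of the non-hidden rows the *public count*. During phase 2, the public count of cell $r$ minus that of cell $r-1$ equals the number of copies of $e_r$ seen so far, minus $gr$.

Consider the moment when $\lfloor\frac T2\cdot\frac{c+1/2}{N+1}\rfloor$ rows of phase 2 have arrived. The expected number of copies of each $e_r$ is within 1 of $g(c+1/2)$. A deviation of $g/8$ has probability at most $2e^{-\Omega(g/N)}$, which is at most $T^{-2}$ for small $c_2$. So, with probability $1-o(1)$, every cell $c$ leads all other cells in public count by at least $g/4$ at its own moment.

Since $g/4>n+E$, an accurate selection at that moment is a column $(c,b)$ with $bU_c\ge-E$. Set $F_c=b$.

If only $a_t$ is available, make each column $(c,-1)$ a copy of $(c,+1)$. The maximum is then the known public count of $c$ plus $(n+U_c)/2$. This determines $U_c$ to within $2E$, and we let $F_c$ be the sign of the estimate.

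Changing one hidden row changes one row of the stream, so $F$ is $(1,\delta)$-differentially private. With probability at least $9/10-o(1)$, it satisfies $F_cU_c\ge-n/20$ for all $c$. This contradicts Lemma 5.1. □

### 5.3 Real-Valued Rows from One Distribution

With real values, the clock can be a planar random walk. No change of distribution is needed.

**Theorem 5.3.** Let $k\ge T^{1/3}$ and $\delta\le1/T$. Suppose a $(1,\delta)$-differentially private mechanism has error at most $E$, with probability at least $9/10$, on every i.i.d. stream over $[0,1]^k$. Then $E=\Omega(T^{1/6}/\sqrt{\log T})$. If $\delta=0$, then $E=\Omega(T^{1/4}/\log T)$.

*Proof.* Let $N=\lfloor T^{1/6}/4\rfloor$, or $N=\lfloor T^{1/8}\rfloor$ in the pure case. Cells are now points $c\in\{-N,\dots,N\}^2$. Put $A=10^4$ and $\kappa=A/\sqrt T$.

*The clock.* Let $\xi_1,\dots,\xi_T$ be independent and uniform in $[-1,1]^2$, and set
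$$W_t=\sum_{s\le t}\xi_s,\qquad z_t=\frac{NW_t}{\kappa t}.$$
We inspect the $N^2$ times $t_i=T-i\lfloor T/(100N^2)\rfloor$, for $1\le i\le N^2$. Call such a time *good* if $\|z_t\|_\infty\le N$ and both coordinates of $z_t$ are at distance at least $1/A$ from $\mathbb Z+\frac12$.

A sum of $t$ uniform variables has a unimodal density bounded by $C/\sqrt t$. At an inspected time, each coordinate of $z_t$ therefore has a unimodal density bounded by $O(A/N)\le1$. It lies within $1/A$ of $\mathbb Z+\frac12$ with probability at most $6/A$. By Chebyshev's inequality, its absolute value exceeds $N$ with probability at most $1/A^2$. Each inspected time is thus good except with probability $14/A$. With probability at least $0.997$, at least half of them are good.

Next take $t_i>t_{i'}$. Given $W_{t_{i'}}$, the points $z_{t_i}$ and $z_{t_{i'}}$ round to the same lattice point only if $W_{t_i}-W_{t_{i'}}$ lies in a square of side at most $A\sqrt T/N$. This has probability $O(1/|i-i'|)$.

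The expected number of pairs that round alike, including those with $i=i'$, is therefore $O(N^2\log N)$. By Markov's inequality and Cauchy–Schwarz, with probability at least $0.99$ the good times visit at least
$$d=\lfloor c_3N^2/\ln N\rfloor$$
distinct cells, for a constant $c_3>0$.

*The distribution.* Let $n_0=\sqrt d/200$, or $n_0=d/200$ in the pure case. We show that $E>n_0/1000$. Suppose otherwise.

Draw a uniform bias $\theta_c\in[-1,1]$ independently for every cell. Each row has a clock step $\xi$ and, independently, is *hidden* with probability $n_0/T$. A hidden row carries independent signs $u_c$ with means $\theta_c$. Any other row has $u=0$. The entry in column $(c,b)$ is
$$\frac12+\frac18\Big(\frac{\langle c,\xi\rangle}{N}-\frac{\kappa\|c\|_2^2}{2N^2}+bu_c\Big)\in[0,1].$$
For each fixed $\theta$, the stream is i.i.d.

Let $n$ be the number of hidden rows. With probability $1-o(1)$, we have $n_0/2\le n\le2n_0$, and at most $n/40$ hidden rows arrive in the last $T/100$ rounds.

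*Decoding.* Let $U_{t,c}$ be the sum of $u_c$ over the first $t$ rows. Up to a known term common to all columns,
$$S_t(c,b)=-\frac{\kappa t}{16N^2}\|c-z_t\|_2^2+\frac b8U_{t,c}.$$
At a good time, the cell nearest to $z_t$ leads every other cell in the first term by at least $\sqrt T/(16N^2)$. This exceeds $n+E$ for large $T$. An accurate selection is therefore a column $(c,b)$ of the nearest cell, with $bU_{t,c}\ge-4E$.

If only $a_t$ is available, we duplicate the positive columns as before and recover $U_{t,c}$ to within $8E$. In either case we obtain a sign $F_c$ with
$$F_cU_{T,c}\ge-8E-n/40\ge-n/20 .$$

The mechanism is accurate and all the events above hold with probability at least $0.89-o(1)>7/8$. By averaging, we can fix clock steps and hidden positions that satisfy these events and under which the mechanism is accurate with conditional probability above $7/8$. This fixes $n$, and we fix $d$ cells visited at good times.

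Place the database of Lemma 5.1 in those $d$ cells of the hidden rows, and simulate the other cells independently. The resulting $F$ is $(1,\delta)$-differentially private and contradicts that lemma. □

Usefulness in random order implies usefulness on i.i.d. streams. Theorems 4.1 and 5.3 therefore give the tight rates in the table of Section 1.4 for both models.

## 6 Conclusion

For selection among fixed predicates, the polynomial price of a growing database depends on the order of arrival. In random order, a mechanism that remembers its past selections is within polylogarithmic factors of static accuracy, even under pure privacy. This confirms, for selection, the expectation in [Kim17] that memory and stable data together can outperform sequential composition. The lower bounds show that the guarantee extends neither to arbitrary real-valued queries nor to two phases of different composition.

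Three questions remain. The exponent 12 makes Theorem 3.1 an asymptotic result, and we have not tried to optimize it. We do not have an upper bound matching Theorem 5.2. We also do not know whether polylogarithmic error is possible for queries with three values, where the correlations in Lemma 3.5 can already be negative.

## References

[AFKT23] H. Asi, V. Feldman, T. Koren, and K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. *ICML*, 2023.

[BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[CCK13] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2013.

[CKLT18] R. Cummings, S. Krehbiel, K. A. Lai, and U. Tantipongpipat. Differential privacy for growing databases. *NeurIPS*, 2018.

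[CSS11] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14, 2011.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[DR14] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

[DRV10] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[DZ20] H. Deng and C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Annals of Statistics*, 48, 2020.

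[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[HSS25] M. Henzinger, A. R. Sricharan, and T. A. Steiner. Differentially private continual release of histograms and related queries. *AISTATS*, 2025.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. *ICML*, 2023. arXiv:2112.00828.

[Kim17] G. H. (Robin) Kim. *Differential privacy for growing databases*. Honors thesis, University of Richmond, 2017.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[LWY26] B. Li, W. Wang, and P. Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.

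[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[MVV87] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[QY25] Y. Qiu and K. Yi. Differential privacy on fully dynamic streams. *NeurIPS*, 2025.

[RR10] A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.
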